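# Smoothed MCP Continuation up to the Rank Barrier, for Wide Dynamic Range or Random Column Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse recovery by continuation with a smoothed thresholding map of the minimax concave penalty (MCP). The matrix has norm at most one. We assume that its columns on the support stay well conditioned, with high probability, when a small random fraction of the other columns is added. The signal entries are independent and symmetric, and each dyadic range of magnitudes has probability at most a small constant. We prove linear convergence to the Gaussian noise level. Under a minimum signal condition, one Newton step then returns the oracle estimator.

For every \(m\times n\) matrix with orthonormal rows whose Gram matrix is entrywise within \(n^{-\kappa}\) of \((m/n)I\), this gives recovery on most supports of size \(k\le m-\varepsilon n\). The dynamic range required depends only on \(\varepsilon\). Random column weights remove the distributional assumption on the signal: for any fixed vector with a known bound on its entries, \(k+\varepsilon n\) random measurements give an \(\ell_2/\ell_2\) guarantee in nearly linear time, up to a geometrically small additive term. The results hold for fixed \(\varepsilon,\kappa>0\) and large \(n\). The constants do not depend on \(n\), but they are very large.

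## I. INTRODUCTION

Consider the MCP-regularized least squares problem

\[
\min\ \varphi(x):=\frac12\|Ax-b\|^2+\sum_{i=1}^n r(x_i),\qquad
r(z)=\begin{cases}\lambda|z|-\dfrac{z^2}{2\theta},&|z|\le\theta\lambda,\\[4pt] \dfrac{\theta\lambda^2}{2},&|z|>\theta\lambda,\end{cases}\tag{1}
\]

where \(\lambda>0\), \(\theta>1\) and \(A\in\mathbb R^{m\times n}\) with \(m\le n\). The data are \(b=Ax^*+e\), and \(x^*\) has \(k\) nonzero entries. The penalty, due to Zhang [2], does not shrink large coefficients. Its purpose is to reproduce the *oracle estimator*, which is the least squares fit on the true support.

Our starting point is [1], which solves (1) by an active set method inside a continuation procedure. Its tests include partial DCT matrices and signals of prescribed dynamic range. Its convergence theory shows that accumulation points are stationary, but does not say which stationary point is found. The paper also bounds the sparsity of a local minimizer by \(\operatorname{rank}(A)\), with an argument that is valid for strict local minimizers. The oracle estimator likewise needs \(k\le\operatorname{rank}(A)\). We ask whether continuation can find the oracle estimator almost up to this rank barrier, on a given matrix.

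### A. PREVIOUS WORKS

One class of guarantees for nonconvex continuation assumes restricted isometry, sparse eigenvalue or mutual coherence conditions ([3], [4], [5]). These conditions concern all supports of a given size, and they do not reach \(k\approx m\).

A second class concerns \(\ell_1\) minimization on random supports. For incoherent tight frames, sparsity of order \(m/\log n\) is classical ([6], [7]; see also [8]). Chen et al. [9] recently obtained \(k\le cm\) for a fixed fraction of random rows of a bounded unitary matrix. The paper [10] gives a criterion under which a fixed matrix has the Gaussian \(\ell_1\) phase transition.

For Gaussian matrices, state evolution and replica calculations show how nonconvex thresholds can pass the \(\ell_1\) transition ([11], [12]). State evolution extends to many structured matrices [13]. It describes a fixed number of iterations, and does not by itself give exact recovery.

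Wu and Verdú [14] showed that noise-stable recovery is possible at the information-theoretic rate, without an efficient decoder. Spatial coupling attains this rate efficiently ([15], [16]). The theorem of [16] uses specially designed Gaussian matrices and a decoder tuned to the distribution of the signal entries. The universal decoder of [17] needs no such distribution, but is not known to be efficient.

It is well known that unequal magnitudes help. Wipf and Rao [18] obtain recovery for \(k<m\) when each magnitude is sufficiently small compared with the preceding one. Creating unequal magnitudes deliberately is the idea of power allocation ([19], [20]), which we borrow in Section V-C.

### B. OUR WORK

We analyze a continuation method whose thresholding map is an average of MCP proximal maps. It ends with an active set estimate and one Newton step. For large \(n\) we prove the following.

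1. **General matrices (Theorem 2).** Let \(\|A\|\le1\), and suppose that least squares on the support stays stable after a few random columns are added (Assumption 1). Let the signal entries be independent, symmetric and spread over many scales (Assumption 2). Then the method converges linearly to the noise level. If the nonzero entries are large enough, it returns the oracle estimator, and this is a strict local minimizer of (1). No incoherence or near-isometry is assumed.
2. **The rank barrier (Theorems 3 and 4).** For such signals and the incoherent tight frames (12), the method succeeds on most supports of size \(k\le m-\varepsilon n\). The dynamic range needed does not grow with \(n\). At the ratio \(m=0.2n\) used in [1], it succeeds at \(k=0.99m\), whereas \(\ell_1\) minimization fails on the same signal model from \(k=0.53m\) on.
3. **Arbitrary signals (Theorem 5).** With random column weights, \(k+\varepsilon n\) measurements give a noise-stable \(\ell_2/\ell_2\) guarantee for any fixed vector, up to a geometrically small additive term. An iteration costs \(O(n\log n)\). The decoder needs only a bound on \(\|x^*\|_\infty\). To our knowledge, no earlier efficient scheme attains this rate with a dimension-free error constant and without a prior.

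The difficulty is that, at this sparsity, the iterates may activate a constant fraction of false indices. These depend on the data, and \(A\) may have small singular sets of columns. We use the selector theorem of Park and Pham [21], in Pham's sharp form [22], to produce a sparse list of sets that must be avoided. A localized concentration inequality then shows that the iterates avoid them.

The smoothing is used in the proof, and we do not analyze the line search algorithm of [1] itself. Our constants are far too large to guide practical parameter choices.

Section II gives the assumptions and the quoted results. Section III treats the active sets. Section IV presents the algorithm and its convergence. Section V gives the applications to compressed sensing, and Section VI concludes.

## II. PRELIMINARIES

We write \(\|\cdot\|\) for the Euclidean and spectral norms, and \(\circ\) for the entrywise product. Put

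\[
g(x)=A^T(Ax-b),\qquad M=I-A^TA .
\]

For \(U\subseteq[n]\), let \(\mu(U)\) be the least eigenvalue of \(A_U^TA_U\), with \(\mu(\emptyset)=1\). It does not increase when \(U\) grows. A *\(q\)-random set* contains each element independently with probability \(q\).

Fix \(\gamma\in(0,1/5]\), \(q\in(0,1)\) and \(S\subseteq[n]\). The constants \(D\) and \(\beta\) below will depend only on \(\gamma\) and \(q\).

**Assumption 1:** \(\|A\|\le1\), and a \(q\)-random set \(Z\subseteq[n]\) satisfies

\[
\mathbb P\{\mu(S\cup Z)<5\gamma\}\le n^{-D}.
\]

**Assumption 2:** The numbers \(\lambda_0>0\) and \(\sigma\ge0\) are deterministic. The entries \(x_j^*\) are independent and symmetric, with \(|x_j^*|\le\lambda_0\). For \(j\notin S\) we have \(|x_j^*|\le\sigma\), and for \(j\in S\),

\[
\mathbb P\{s<|x_j^*|\le2s\}\le\beta\qquad\text{for all }s>0.\tag{2}
\]

The noise \(e\sim N(0,\sigma_0^2I)\), with \(\sigma_0\le\sigma\), is independent of \(x^*\).

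For example, (2) holds if \(\log|x_j^*|\) is uniform on an interval of length \(\log R\), with dynamic range \(R\ge2^{1/\beta}\). Atoms at zero are allowed.

Set \(\theta=8/\gamma\ge40\) and \(\rho=1-1/\theta\). The proximal map of the MCP with \(\lambda=s\) is

\[
\pi_s(z)=z-\operatorname{sgn}(z)\min\Big\{|z|,\frac{(\theta s-|z|)_+}{\theta-1}\Big\}.
\]

We use the odd functions

\[
\eta(z)=\int_1^2\pi_s(z)\,ds,\qquad \psi(z)=z-\eta(z).
\]

With \(\chi(y)=\min\{(y-1)_+,1\}\), we have \(\eta'(z)=\rho^{-1}\chi(|z|)-(\theta-1)^{-1}\chi(|z|/\theta)\). These formulas give

\[
\begin{gathered}
\eta(z)=0\ \text{ for }|z|\le1,\qquad \psi(z)=0\ \text{ for }|z|\ge2\theta,\qquad|\psi|\le3/2,\\
0\le\eta'\le1/\rho,\qquad|\psi'|\le1,\qquad\eta'\text{ is 2-Lipschitz}.
\end{gathered}\tag{3}
\]

We quote three results. A family \(\mathcal H\) of subsets of a finite set is *\(p\)-small* if there is a family \(\mathcal G\) with \(\sum_{W\in\mathcal G}p^{|W|}\le1/2\) such that each member of \(\mathcal H\) contains a member of \(\mathcal G\).

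**Fact 1** ([22, Theorem 1.4]): There is an absolute constant \(C_*\ge1\) with the following property. Suppose that \(\mathcal H\) is not \(p\)-small and that each \(H\in\mathcal H\) carries a probability vector supported on \(H\). Let \(s\ge1\) be an integer. With probability at least \(3/4\), a \(C_*sp\)-random set has mass at least \(1-2^{-s}\) under one of these vectors.

**Fact 2** ([24]; [25, Theorem 5]): For each \(a\in(0,1)\) there is \(\delta\in(0,1)\) such that the following holds for large \(N\). Let \(X\) be an \(N\times N\) matrix of norm one with \(|X_{ij}|\le(\log N)^{-2}\), and let \(Z\) be \(\delta\)-random. Then \((\mathbb E\|X_{Z,Z}\|^h)^{1/h}\le a\) for \(h=2\lceil\log N\rceil\).

**Fact 3** ([26, Theorem 6.7]): Let \(Y\) be a bounded function of independent variables, and let \(Y_j\) be its infimum over the \(j\)th variable. If \(\sum_j(Y-Y_j)^2\le v\) everywhere, then \(\mathbb P\{Y>\mathbb EY+a\}\le e^{-a^2/(2v)}\) for \(a>0\).

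## III. ACTIVE SET ESTIMATE

Put \(s_0=\lceil\log_2(1/\gamma)\rceil\) and \(p=q/(C_*s_0)\). The next theorem converts Assumption 1, which concerns independent random sets, into a statement about all sets.

**Theorem 1:** Under Assumption 1, with \(D\ge1\) and \(n\ge2\), there is a family \(\mathcal G\) of nonempty subsets of \(S^c\) such that

\[
\sum_{W\in\mathcal G}p^{|W|}\le2n^{-D},\tag{4}
\]

and \(\mu(S\cup U)\ge\gamma\) whenever \(U\subseteq S^c\) contains no member of \(\mathcal G\).

**Proof:** Let \(\mathcal H=\{U\subseteq S^c:\mu(S\cup U)<\gamma\}\). For \(U\in\mathcal H\), choose a unit vector \(v\) supported on \(S\cup U\) with \(\|Av\|^2<\gamma\). Assumption 1 implies \(\mu(S)\ge5\gamma\), so \(v_U\ne0\). Give \(i\in U\) the mass \(v_i^2/\|v_U\|^2\).

Suppose that \(Z\) has mass at least \(1-2^{-s_0}\ge1-\gamma\). The restriction \(v'\) of \(v\) to \(S\cup Z\) satisfies \(\|v-v'\|^2\le\gamma\). Hence \(\|Av'\|<2\sqrt\gamma\) and \(\|v'\|^2\ge4/5\), so that \(\mu(S\cup Z)<5\gamma\). For a \(q\)-random \(Z\), the probability that this happens for some \(U\) is therefore at most \(n^{-D}\).

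Take \(\lfloor n^D/2\rfloor\) disjoint copies of \(S^c\), and the union of the corresponding copies of \(\mathcal H\). For this family, the event in Fact 1 has probability at most \(1/2\). The family is therefore \(p\)-small.

Every useful member of its cover is nonempty and lies in a single copy. Some copy is thus covered at cost at most \(1/(2\lfloor n^D/2\rfloor)\le2n^{-D}\). ∎

Define the seminorm

\[
|u|_{\mathcal G}=\max_{W\in\mathcal G}\frac{\|u_W\|_1}{|W|},
\]

with value zero if \(\mathcal G\) is empty. By (4), every \(W\in\mathcal G\) has at least \(w\) elements, where

\[
w=\frac{(D-1)\log n}{\log(1/p)},\qquad\text{and hence}\qquad|u|_{\mathcal G}\le\frac{\|u\|}{\sqrt w}.\tag{5}
\]

A thresholding step contracts wherever this seminorm is small.

**Lemma 1:** Let \(y\) be supported on \(S\), and let \(|u|_{\mathcal G},|u'|_{\mathcal G}\le1/2\). Let \(\Lambda\) be diagonal with

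\[
\Lambda_{ii}=\int_0^1\eta'\big(y_i-su_i-(1-s)u_i'\big)\,ds .
\]

Then \(\|\rho^{-1}M\Lambda\|\le\rho\).

**Proof:** The set \(U=\{i\notin S:|u_i|+|u_i'|>1\}\) contains no member of \(\mathcal G\). Thus \(U'=S\cup U\) has \(\mu(U')\ge\gamma\). By (3), \(\Lambda\) vanishes outside \(U'\) and \(\|\Lambda\|\le1/\rho\). Since \(0\preceq M\preceq I\),

\[
\|M_{\cdot,U'}\|^2=\|(M^2)_{U',U'}\|\le\|M_{U',U'}\|\le1-\gamma\le\rho^8 .
\]

Hence \(\|\rho^{-1}M\Lambda\|\le\rho^2\le\rho\). ∎

## IV. THE ALGORITHM AND ITS CONVERGENCE

### A. THE ALGORITHM

**Algorithm 1:**

- **Step 0.** Given \(\theta\), \(\lambda_0\) and \(T\), set \(x^0=0\) and \(\lambda_t=\rho^t\lambda_0\).
- **Step 1.** For \(t=1,\dots,T\), compute \(z^t=x^{t-1}-g(x^{t-1})\) and \(x^t=\lambda_t\eta(z^t/\lambda_t)\), entrywise.
- **Step 2.** Set \(\hat\lambda=\lambda_T\sqrt{\log n}\) and \(\hat S=\{i:|z_i^T|>\hat\lambda\}\).
- **Step 3.** Return a minimizer \(\hat x\) of \(\|Ax-b\|\) among vectors supported on \(\hat S\).

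Step 2 tests the quantity \(|x_i-g_i(x)|\), as the active set estimate of [1] does. Step 3 is one Newton step on the estimated support. The family \(\mathcal G\) is used only in the analysis.

Fix the constants

\[
K=8\theta e^{9\theta^2},\quad \tau=\frac1{3072K\sqrt{\log(2/p)}},\quad C_0=\frac3\tau,\quad D=5+\lceil1400K^2\log(1/p)\rceil,
\]

and an integer \(J\) with \(\rho^J\le\tau\). Then \(w\ge1400K^2\log n\), and \(4\theta/\sqrt w\le1/8\) for \(n\ge3\). The constant \(\beta\) is chosen in Lemma 4. Throughout this section, Assumptions 1 and 2 hold, \(n\) is large, \(1\le T\le n\) and \(\lambda_T\ge C_0\sigma\).

We first express the noise through signs. Let \(\bar x\) be the restriction of \(x^*\) to \(S\), and put \(\bar e=e+A(x^*-\bar x)\), so that \(b=A\bar x+\bar e\). Write each \(e_i\) as a sum of \(n\) independent \(N(0,\sigma_0^2/n)\) variables. Condition on the absolute values of these variables and of the \(x_j^*\), \(j\notin S\). Then \(\bar e=B\xi\), where \(B\) is fixed and \(\xi\) consists of independent uniform signs.

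The block of \(B\) belonging to \(e\) has orthogonal rows. Their norms are at most \(2\sigma\), except with probability \(ne^{-n/2}\). The other block has norm at most \(\sigma\). We may therefore assume \(\|B\|\le3\sigma\). If \(\sigma=0\), we omit \(\xi\).

The remaining randomness is \(\omega=(\bar x_S,\xi)\), which has at most \(2n^2\) independent symmetric coordinates. Its signal coordinates range over \([-\lambda_0,\lambda_0]\). A *line in direction \(j\)* is obtained by fixing all coordinates of \(\omega\) except the \(j\)th.

Put \(z^0=\bar x\), which is consistent with \(x^0=\lambda_0\eta(z^0/\lambda_0)=0\). The scaled errors \(u^t=(\bar x-z^t)/\lambda_t\) satisfy \(u^0=0\) and

\[
u^{t+1}=\Psi_t(u^t;\omega),\qquad
\Psi_t(u;\omega)=\rho^{-1}M\big[u+\psi(\bar x/\lambda_t-u)\big]-\frac{A^TB\xi}{\lambda_{t+1}}.
\]

In particular, \(u^t\) is a continuous odd function of \(\omega\). With \(\Lambda\) as in Lemma 1 for \(y=\bar x/\lambda_t\),

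\[
\Psi_t(u;\omega)-\Psi_t(u';\omega)=\rho^{-1}M\Lambda(u-u').\tag{6}
\]

### B. SENSITIVITY TO SINGLE COORDINATES

Let \(V=[M_{\cdot,S},\ A^TB/(3\sigma)]\). Its columns \(v_j\) have norm at most one, and \(\|V\|\le2\). If \(\omega^j\) differs from \(\omega\) only in coordinate \(j\), then for \(a<T\),

\[
\Psi_a(u;\omega^j)-\Psi_a(u;\omega)=c\,v_j,\qquad|c|\le4.\tag{7}
\]

For a sign coordinate, \(|c|\le6\sigma/\lambda_T\le2\tau\). For a signal coordinate changed from \(\bar x_j\) to \(\bar x_j'\),

\[
c=\rho^{-1}\big[\psi(\bar x_j'/\lambda_a-u_j)-\psi(\bar x_j/\lambda_a-u_j)\big].\tag{8}
\]

The next lemma bounds all these changes simultaneously, in spectral norm.

**Lemma 2:** Let \(t\le T\), and suppose that \(|u^s(\omega)|_{\mathcal G}\le3/8\) for all \(s<t\). For each \(j\), choose any \(\omega^j\) on the line through \(\omega\) in direction \(j\). Let \(c_{j,a}\) be the coefficient in (7) at \(u=u^a(\omega^j)\). Let \(\Delta\) be the matrix with columns \(u^t(\omega^j)-u^t(\omega)\). Then:

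1. \(\|u^s(\omega^j)-u^s(\omega)\|\le4\theta\) for all \(j\) and \(s\le t\).
2. \(\|\Delta\|\le K\).
3. If \(|c_{j,a}|\le4\tau\) for all \(j\) and \(\max\{0,t-J\}\le a<t\), then \(\|\Delta\|\le2\tau K\).

**Proof:** Write \(u^s=u^s(\omega)\). Let \(u^s_{j,a}\) be the trajectory that uses \(\omega^j\) in the maps \(\Psi_0,\dots,\Psi_{a-1}\) and \(\omega\) afterwards. We claim that

\[
\|u^s_{j,a}-u^s\|\le4\theta\rho^{(s-a)_+},\qquad s\le t.\tag{9}
\]

This is clear at \(s=0\). If it holds at \(s<t\), then (5) gives \(|u^s_{j,a}|_{\mathcal G}\le1/2\). By (6), (7) and Lemma 1, the next step multiplies the distance by at most \(\rho\), and adds at most \(4\) if \(s<a\). Since \(4\theta\rho+4=4\theta\), the claim follows. Taking \(a=t\) gives statement 1.

For \(a<t\), let \(\Gamma_a^s\) have columns \(u^s_{j,a+1}-u^s_{j,a}\). Then

\[
\Delta=\sum_{a<t}\Gamma_a^t,\qquad\Gamma_a^{a+1}=V\operatorname{diag}(c_{j,a})_j .
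\]

For \(a+1\le s<t\), both trajectories use \(\omega\) in \(\Psi_s\). Applying (6) to each column gives

\[
\Gamma_a^{s+1}=\rho^{-1}M\big(\Lambda\Gamma_a^s+\Xi\circ\Gamma_a^s\big),\qquad\Lambda=\operatorname{diag}\eta'(\bar x/\lambda_s-u^s).
\]

Here \(\Xi\) records the difference between the averaged derivatives in (6) and \(\Lambda\). Because \(\eta'\) is 2-Lipschitz,

\[
|\Xi_{ij}|\le|(u^s_{j,a+1}-u^s)_i|+|(u^s_{j,a}-u^s)_i|.
\]

By (9), every column of \(\Xi\) has norm at most \(8\theta\rho^{s-a-1}\).

We use a standard bound for entrywise products. For unit vectors \(y\) and \(v\),

\[
|y^T(\Xi\circ\Gamma)v|\le\Big(\sum_{i,j}\Xi_{ij}^2v_j^2\Big)^{1/2}\Big(\sum_{i,j}y_i^2\Gamma_{ij}^2\Big)^{1/2}\le\max_j\|\Xi_{\cdot,j}\|\,\|\Gamma\|.
\]

Together with Lemma 1 and \(8/\rho^2\le9\), this yields

\[
\|\Gamma_a^{s+1}\|\le\rho\,(1+9\theta\rho^{s-a-1})\,\|\Gamma_a^s\|.
\]

The product of the factors in parentheses is at most \(e^{9\theta^2}\). Therefore

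\[
\|\Delta\|\le2e^{9\theta^2}\sum_{a<t}\rho^{t-1-a}\max_j|c_{j,a}|.
\]

The sum is always at most \(4\theta\). Under the hypothesis of statement 3, it is at most \(4\tau\theta+4\rho^J\theta\le8\tau\theta\). ∎

### C. A LOCALIZED CONCENTRATION INEQUALITY

Lemma 2 applies only to trajectories that have behaved well so far. We therefore need a concentration inequality that uses sensitivity bounds only near a good set. Its proof adapts the semigroup argument of Otto and Villani [23].

Consider a product probability space with \(N\) coordinates, and an event \(\Omega\). Call a line *regular* if it meets \(\Omega\). On each regular line, let some values be declared *ordinary*, in such a way that the other values have probability at most

\[
\beta_0=\frac{\tau^2}{2b_0},\qquad b_0=e^{1+\tau^{-2}}.
\]

The ordinary values may depend on the line.

For a function \(F\), let \(d_jF(\omega)\) be the supremum of \(|F(\omega')-F(\omega)|\) over the line through \(\omega\) in direction \(j\). If \(\omega_j\) is ordinary, let \(d_j^\circ F(\omega)\) be the same supremum over ordinary values. Otherwise set it to zero. Put

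\[
Q_jF=\tau^2(d_jF)^2+(d_j^\circ F)^2
\]

on regular lines, and \(Q_jF=0\) on the others.

**Lemma 3:** Let finitely many functions \(F_i\) satisfy \(\mathbb EF_i=0\), \(|F_i|\le1\) and \(\sum_jQ_jF_i\le L_i^2\) everywhere. Then

\[
\mathbb P\{\max_iF_i=1\}\le\sum_i\exp\big(-(64L_i)^{-2}\big)+4N\,\mathbb P(\Omega^c).
\]

**Proof:** A subscript \(j\) denotes integration over coordinate \(j\) only, and \(\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef\). We first prove that on a regular line, for bounded \(f\ge0\),

\[
|\operatorname{Cov}_j(f,F)|\le16\,(\mathbb E_j[fQ_jF])^{1/2}(\operatorname{Ent}_jf)^{1/2}.\tag{10}
\]

By homogeneity, assume \(\mathbb E_jf=1\). Put \(H=\operatorname{Ent}_jf\) and \(Q^2=\mathbb E_j[fQ_jF]\). Let \(O\) be the ordinary set. Let \(o\) and \(o^\circ\) be the oscillations of \(F\) on the line and on \(O\). Since \(d_jF\ge o/2\), we have \(\tau o\le2Q\).

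The function \(y\log y-y+1\) is at least \((y-1)^2/(2b_0)\) for \(y\le b_0\), and at least \(y/\tau^2\) for \(y>b_0\). Splitting according to whether \(f\le b_0\) gives

\[
\mathbb E_j\big[|f-1|1_{O^c}\big]\le\sqrt{2b_0\beta_0H}+\min\{1,\tau^2H\}\le2\tau\sqrt H.
\]

*Case (1):* \(\mathbb E_j[f1_O]\ge1/2\). Then \(o^\circ\le\sqrt8\,Q\). Subtract from \(F\) one of its values on \(O\). Pinsker's inequality and the last display give

\[
|\operatorname{Cov}_j(f,F)|\le o^\circ\sqrt{2H}+2\tau o\sqrt H\le8Q\sqrt H .
\]

*Case (2):* \(\mathbb E_j[f1_O]<1/2\). Then \(2\tau\sqrt H\ge1/2-\beta_0\ge1/4\). Hence \(|\operatorname{Cov}_j(f,F)|\le o\le8\tau o\sqrt H\le16Q\sqrt H\). This proves (10).

Partition the event \(\{\max_iF_i=1\}\) into sets \(\mathcal B_i\) on which \(F_i=1\). Put \(p_i=\mathbb P(\mathcal B_i)\), and discard the indices with \(p_i=0\). Let

\[
\mathcal P_s=\prod_j\big(\mathbb E_j+e^{-s}(I-\mathbb E_j)\big),\qquad f_{i,s}=\mathcal P_s1_{\mathcal B_i}.
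\]

Differentiating \(\mathbb E[f_{i,s}F_i]\) and using \(\mathbb EF_i=0\), we get

\[
p_i=\int_0^\infty\sum_j\mathbb E\operatorname{Cov}_j(f_{i,s},F_i)\,ds.\tag{11}
\]

Put \(H(s)=\operatorname{Ent}f_{i,s}\) and \(\mathcal I(s)=\sum_j\mathbb E\operatorname{Ent}_jf_{i,s}\). Tensorization of entropy and Jensen's inequality give

\[
H(s)\le\mathcal I(s)\le\sum_j\mathbb E\operatorname{Cov}_j(f_{i,s},\log f_{i,s})=-H'(s).
\]

Thus \(\sqrt{\mathcal I}\le-H'/\sqrt H\) where \(H>0\), and \(\mathcal I=0\) where \(H=0\). It follows that

\[
\int_0^\infty\sqrt{\mathcal I(s)}\,ds\le2\sqrt{p_i\log(1/p_i)}.
\]

By (10) and the Cauchy–Schwarz inequality, regular lines contribute at most \(16L_i\sqrt{p_i\mathcal I(s)}\) to the integrand in (11). Their total contribution is at most \(32L_ip_i\sqrt{\log(1/p_i)}\).

On the other lines we use \(|\operatorname{Cov}_j(f_{i,s},F_i)|\le\mathbb E_j|(I-\mathbb E_j)f_{i,s}|\). The operator \((I-\mathbb E_j)\mathcal P_s\) equals \(e^{-s}(I-\mathbb E_j)\) times a Markov operator. Since the \(\mathcal B_i\) are disjoint,

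\[
\sum_i|(I-\mathbb E_j)f_{i,s}|\le2e^{-s}.
\]

The line in a given direction fails to be regular with probability at most \(\mathbb P(\Omega^c)\). The absolute contributions of such lines, summed over \(i\), are therefore at most \(2N\mathbb P(\Omega^c)\).

If \(p_i>\exp(-(64L_i)^{-2})\), the regular contribution to (11) is at most \(p_i/2\). These \(p_i\) therefore sum to at most \(4N\mathbb P(\Omega^c)\). Adding the remaining \(p_i\) proves the lemma. ∎

We apply it to the events

\[
\Omega_t=\{|u^s|_{\mathcal G}\le1/4\text{ for all }s<t\}.
\]

The following lemma is the only place where condition (2) is used.

**Lemma 4:** There is \(\beta=\beta(\gamma,q)>0\) with the following property. For \(1\le t\le T\), finitely many unit vectors \(y_i\) and numbers \(a_i>0\),

\[
\mathbb P\{y_i^Tu^t\ge a_i\text{ for some }i\}\le\sum_i(p/2)^{256a_i^2}+8n^2\,\mathbb P(\Omega_t^c).
\]

**Proof:** Assume \(\beta<1/4\). For \(j\in S\), consider the *small class* \(|\bar x_j|\le\lambda_t\) and the *large class* \(|\bar x_j|>\lambda_t\). If both have probability at least \(\sqrt\beta\), condition on the class of \(\bar x_j\) and assign that class to \(j\). Otherwise do not condition, and assign the more likely class.

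The resulting law is a product of symmetric laws. Each factor has density at most \(\beta^{-1/2}\) with respect to the original one, and gives mass at most \(\sqrt\beta\) to values outside the assigned class.

By Lemma 2(1) and (5), every point of a line meeting \(\Omega_t\) satisfies the hypothesis of Lemma 2. Applying Lemma 2(1) again, the trajectories of any two points of such a line stay within \(4\theta\) of each other up to time \(t\). We declare the following values ordinary.

- For a sign coordinate, both values are ordinary.
- If \(j\) has the small class, the ordinary values are those with \(|\bar x_j|<\tau\lambda_t\).
- If \(j\) has the large class, let \(\omega^\circ\) be the point of the line with \(\bar x_j=0\). The ordinary values are those with \(|\bar x_j|>\lambda_t\) and
\[
|\bar x_j/\lambda_a-u^a_j(\omega^\circ)|>6\theta\qquad\text{for all }\max\{0,t-J\}\le a<t.
\]

A change between ordinary values has \(|c_{j,a}|\le4\tau\) for these \(a\). For signs this was noted after (7). For the small class it follows from (8) and \(|\psi'|\le1\). For the large class, both arguments of \(\psi\) in (8) exceed \(2\theta\) in absolute value, so \(c_{j,a}=0\).

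In the small class, the remaining magnitudes lie in \([\tau\lambda_t,\lambda_t]\). In the large class, they lie in at most \(J\) subintervals of \([\lambda_t,\infty)\), each of length at most \(12\theta\rho^{-J}\lambda_t\). In both cases they are covered by \(C_1\) intervals \((s,2s]\), where \(C_1\) depends only on \(\gamma\) and \(q\). By (2), the values that are not ordinary have conditional probability at most \((1+C_1)\sqrt\beta\). Choose \(\beta\) so that this is at most \(\beta_0\).

Let \(F_i\) be \(y_i^Tu^t/a_i\), clipped to \([-1,1]\). It is odd, so its conditional mean is zero. The points \(\omega^j\) in Lemma 2 can be chosen separately for each \(j\), and \(\omega^j=\omega\) is allowed. Statements 2 and 3 of that lemma therefore give

\[
\sum_jQ_jF_i\le\frac{\tau^2K^2+4\tau^2K^2}{a_i^2}\le\Big(\frac{3\tau K}{a_i}\Big)^2 .
\]

Apply Lemma 3, note that \((192\tau K)^{-2}=256\log(2/p)\), and average over the classes. ∎

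### D. CONVERGENCE TO THE ORACLE ESTIMATOR

**Theorem 2:** For \(\gamma\in(0,1/5]\) and \(q\in(0,1)\), there are positive constants \(\beta,D,C_0,n_0\) with the following property. Suppose that \(n\ge n_0\) and Assumptions 1 and 2 hold. Run Algorithm 1 with \(\theta=8/\gamma\), \(1\le T\le n\) and \(\lambda_T\ge C_0\sigma\). With probability at least \(1-1/n\):

1. For all \(t\le T\),
\[
\|x^t-x^*\|\le4\theta\lambda_t\sqrt n,\qquad\|x^t-x^*\|_\infty\le3\lambda_t\sqrt{\log n}.
\]
2. If \(x^*\) vanishes outside \(S\) and its nonzero magnitudes exceed \(2\hat\lambda\), then \(\hat S=\operatorname{supp}x^*\) and \(\hat x\) is the oracle estimator. In particular, \(\hat x=x^*\) when \(e=0\).
3. If, in addition, these magnitudes exceed \((\theta+1)\hat\lambda\), then \(\hat x\) is a strict local minimizer of (1) with \(\lambda=\hat\lambda\).

**Proof:** We show by induction that \(\mathbb P(\Omega_t^c)\le n^{-7}\) for \(1\le t\le T\). For \(t=1\) this holds because \(u^0=0\). Suppose that it holds up to \(t<T\).

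For \(1\le s\le t\), apply Lemma 4 to all normalized sign vectors on all \(W\in\mathcal G\), with thresholds \(\sqrt{|W|}/16\). By (4),

\[
\mathbb P\{|u^s|_{\mathcal G}\ge1/16\}\le\sum_{W\in\mathcal G}2^{|W|}(p/2)^{|W|}+8n^{-5}\le10n^{-5}.
\]

This estimate loses a factor of order \(n^2\), which we now regain. Put

\[
Y=\min\Big\{\frac14,\ \max_{s\le t}|u^s|_{\mathcal G}\Big\}.
\]

Since \(t\le n\), a union bound gives \(\mathbb EY\le1/8\).

Suppose that changing one coordinate of \(\omega\) can decrease \(Y\). Then a line through \(\omega\) meets \(\Omega_{t+1}\), so Lemma 2 applies at \(\omega\). The inner maximum at \(\omega\) equals \(y^Tu^s(\omega)/\sqrt{|W|}\) for some \(s\le t\), some \(W\in\mathcal G\) and some normalized sign vector \(y\) on \(W\). Any decrease of \(Y\) is at most the decrease of this expression. Lemma 2(2) thus gives \(\sum_j(Y-Y_j)^2\le K^2/w\) everywhere. By Fact 3,

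\[
\mathbb P(\Omega_{t+1}^c)\le\mathbb P\{Y>\mathbb EY+1/10\}\le e^{-w/(200K^2)}\le n^{-7}.
\]

This completes the induction.

Next apply Lemma 4 to the signed coordinate vectors, with threshold \(\sqrt{\log n}\). Except with probability \(10n^{-4}\),

\[
\|u^t\|_\infty<\sqrt{\log n}\qquad\text{for all }t\le T.
\]

Also \(\|\bar e\|\le3\sigma\sqrt n\), except with probability \(e^{-n/2}\), and then \(\|\Psi_t(0;\omega)\|\le3\sqrt n\) for \(t<T\). On \(\Omega_T\), Lemma 1 gives \(\|u^{t+1}\|\le\rho\|u^t\|+3\sqrt n\). Hence \(\|u^t\|\le3\theta\sqrt n\).

Each entry of \(x^t-x^*\) satisfies \(|x_i^t-x_i^*|\le\lambda_t(|u_i^t|+3/2)+\sigma\). This proves statement 1. If \(x^*=\bar x\), then \(\|z^T-x^*\|_\infty<\hat\lambda\). Together with \(\mu(S)>0\), this proves statement 2.

For statement 3, let \(x^o\) be the oracle estimator. Given \(x^*\) supported in \(S\), the entries of \(x^o-x^*\) and of \(g(x^o)\) are centered Gaussian variables with variance at most \(\sigma^2/\gamma\). Since \(C_0\ge3/\sqrt\gamma\), they are all smaller than \(\hat\lambda\) in absolute value, except with probability \(4n^{-3}\).

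Then the nonzero entries of \(\hat x=x^o\) exceed \(\theta\hat\lambda\) in magnitude, and \(g(\hat x)\) vanishes on \(\hat S\). For small \(d\),

\[
\varphi(\hat x+d)-\varphi(\hat x)\ge\frac12\|Ad\|^2+\sum_{i\notin\hat S}\Big((\hat\lambda-|g_i(\hat x)|)|d_i|-\frac{d_i^2}{2\theta}\Big).
\]

The right side is positive for small \(d\ne0\), because \(\mu(\hat S)>0\). The exceptional probabilities sum to less than \(1/n\) for large \(n\). ∎

Assumption 1 holds for most supports as soon as slightly larger random submatrices are stably invertible.

**Lemma 5:** Fix \(\varepsilon\in(0,1)\). Let \(\|A\|\le1\) and \(k+\varepsilon n\le k'\le n\). Suppose that a uniformly random \(k'\)-subset \(U\) satisfies \(\mathbb P\{\mu(U)<5\gamma\}\le n^{-D-2}\). For large \(n\), all but a fraction \(1/n\) of the \(k\)-subsets \(S\) satisfy Assumption 1 with \(q=\varepsilon/2\).

**Proof:** Let \(S\) be uniform. Given its size, \(S\cup Z\) is uniform, and its size exceeds \(k'\) with probability at most \(e^{-\varepsilon n/6}\). By monotonicity, \(\mathbb P\{\mu(S\cup Z)<5\gamma\}\le n^{-D-1}\) for large \(n\). Now apply Markov's inequality. ∎

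## V. APPLICATIONS TO COMPRESSED SENSING

### A. INCOHERENT TIGHT FRAMES

Fix \(\kappa\in(0,1/2]\), and consider matrices with

\[
AA^T=I_m,\qquad\max_{i,j}\Big|(A^TA)_{ij}-\frac mn\delta_{ij}\Big|\le n^{-\kappa}.\tag{12}
\]

The orthonormal DCT matrix has entries bounded by \(\sqrt{2/n}\). By Hoeffding's inequality for sampling without replacement, \(m\) random rows of it satisfy (12) with \(\kappa=1/3\), except with probability \(2n^2e^{-n^{1/3}/8}\).

**Lemma 6:** For \(\varepsilon\in(0,1)\) there is \(\gamma=\gamma(\varepsilon)\in(0,1/5]\) with the following property. Fix \(\kappa\) and an integer \(D'\ge1\), and let \(n\) be large. Let \(A\) satisfy (12), with \(m\ge\varepsilon n\). Put \(k'=\lfloor m-\varepsilon n/2\rfloor\), and order the columns uniformly at random. Except with probability \(n^{-D'}\):

1. For each \(u<k'\), the squared distance of column \(u+1\) from the span of the earlier columns is within \(n^{-\kappa/2}\) of \((m-u)/(n-u)\).
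2. The set \(U\) of the first \(k'\) columns has \(\mu(U)\ge5\gamma\).

**Proof:** Suppose that the first \(u\le k'\) columns are independent. Project the other \(N=n-u\) columns onto the orthogonal complement of their span. The Gram matrix \(P\) of the projected columns is an orthogonal projection of rank \(m-u\). Put

\[
\alpha=(m-u)/N,\qquad X=P-\alpha I .
\]

Then \(\alpha\ge\varepsilon/2\), \(N\ge\varepsilon n/2\), \(\|X\|\le1\) and \(X^2=(1-2\alpha)X+\alpha(1-\alpha)I\).

Let \(h\ge4\) be an even integer, and let \(|\cdot|_h\) denote the entrywise \(\ell_h\) norm. We stop the process when \(|X|_h>n^{-\kappa/2}\). Before that time, all \(P_{ll}\ge\varepsilon/4\), so the next column is independent of the earlier ones. Put

\[
\Phi=|X|_h^h+n^{2-h/2}.
\]

Below, \(C\) depends only on \(h\) and \(\varepsilon\).

If column \(l\) is selected next, the new matrix \(X\) is a submatrix of \(X+Y\), where

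\[
Y=-\frac{X_{\cdot,l}X_{l,\cdot}}{P_{ll}}+\frac{1-\alpha}{N-1}I.
\]

Averaging over \(l\) gives

\[
\mathbb EY=-\frac{1-2\alpha}{N\alpha}X-\frac1NX\operatorname{diag}\big(P_{ll}^{-1}-\alpha^{-1}\big)X+\frac{1-\alpha}{N(N-1)}I.
\]

The bound \(|X\operatorname{diag}(d)X|_h\le\|d\|_h\) holds for \(h=2\) and \(h=\infty\), and hence for all \(h\ge2\) by interpolation. Since \(|P_{ll}^{-1}-\alpha^{-1}|\le C|X_{ll}|\), we obtain

\[
|\mathbb EY|_h\le C\Phi^{1/h}/n .
\]

The nonnegative matrix \(X\circ X\) has row and column sums at most one, so multiplication by it contracts \(\ell_{h/2}\). Therefore

\[
|\mathbb E(Y\circ Y)|_{h/2}\le\frac Cn\,|(X\circ X)^2|_{h/2}+Cn^{2/h-2}\le\frac Cn\Phi^{2/h}.
\]

Finally, since \(\sum_iX_{il}^h\le1\),

\[
\mathbb E|Y|_h^h\le\frac Cn\sum_l\Big(\sum_iX_{il}^h\Big)^2+Cn^{1-h}\le\frac Cn\Phi.
\]

Now use \((x+y)^h\le x^h+hx^{h-1}y+C(x^{h-2}y^2+y^h)\) entrywise, followed by Hölder's inequality. One step multiplies \(\Phi\) by at most \(1+C/n\) in conditional expectation. Initially \(\Phi\le2n^{2-\kappa h}\). By Markov's inequality for the stopped process, it stops by time \(k'\) with probability at most \(2e^Cn^{2-\kappa h/2}\). For a large fixed \(h\), this is at most \(n^{-D'}/2\). Statement 1 follows.

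For statement 2, take \(\delta\) from Fact 2 with \(a=\varepsilon/12\). Divide the first \(k'\) columns into consecutive blocks of size at most \(\delta\varepsilon n/4\), using at most \(s=\lceil8/(\delta\varepsilon)\rceil\) blocks.

Condition on the history up to the start of a block, and suppose that the process has not stopped. Either \(X=0\) or \(1/2\le\|X\|\le1\). In the second case, pad \(X/\|X\|\) with zeros to order \(n^{D'}\). Fact 2 applies for large \(n\), and Markov's inequality gives

\[
\mathbb P\{\|X_{Z,Z}\|>\varepsilon/4\}\le n^{-2D'}
\]

for a \(\delta\)-random set \(Z\) of the remaining columns. This set is at least as large as the block with probability at least \(1/2\). By monotonicity, the restriction of \(P\) to the block is at least \((\varepsilon/4)I\), except with probability \(2n^{-2D'}\).

Suppose that this holds for all blocks, and let \(v\) be supported on \(U\). Projecting away the earlier blocks shows that the last block of \(v\) has norm at most \(2\varepsilon^{-1/2}\|Av\|\). Deleting that block increases \(\|Av\|\) by a factor of at most \(1+2\varepsilon^{-1/2}\). Repeating the argument gives

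\[
\|v\|\le(1+2\varepsilon^{-1/2})^s\|Av\|.
\]

This proves statement 2 with \(5\gamma=(1+2\varepsilon^{-1/2})^{-2s}\). ∎

The constant \(\gamma\) does not depend on \(D'\). We can therefore choose \(D'\) after \(D\).

**Theorem 3:** For \(\varepsilon\in(0,1)\) there are \(\theta,\beta,C_0\), depending only on \(\varepsilon\), such that the following holds for \(n\ge n_0(\varepsilon,\kappa)\). Let \(A\) be any matrix satisfying (12), and let

\[
k\le m-\varepsilon n .
\]

For all but a fraction \(1/n\) of the \(k\)-subsets \(S\), the conclusions of Theorem 2 hold whenever Assumption 2 holds, \(1\le T\le n\) and \(\lambda_T\ge C_0\sigma\).

**Proof:** Take \(\gamma\) from Lemma 6 and \(q=\varepsilon/6\). Take \(\beta,D,C_0\) from Theorem 2. Apply Lemma 6 with \(D'=D+2\), and then Lemma 5 with \(\varepsilon/3\) in place of \(\varepsilon\). ∎

For example, let \(\sigma=0\), and let the entries on \(S\) have random signs and log-uniform magnitudes in \([1,R]\), with \(R=2^{1/\beta}\). Take \(\lambda_0=R\) and \(T=\lceil\theta\log(3R\sqrt{\log n})\rceil\). With high probability, the support is identified exactly after \(O_\varepsilon(\log\log n)\) multiplications by \(A\) and \(A^T\).

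### B. COMPARISON WITH \(\ell_1\) MINIMIZATION

On the same matrices, \(\ell_1\) minimization stops short of the rank barrier, whatever the magnitudes are.

**Theorem 4:** Let \(A\) satisfy (12). Let \(m/n\to\alpha\) and \(k/n\to\varrho\), where

\[
1-\sqrt{1-\alpha}<\varrho<\alpha<1.
\]

Let \(x^*\) have a uniformly random support of size \(k\) and independent uniform signs. With probability tending to one, \(x^*\) does not minimize \(\|x\|_1\) subject to \(Ax=Ax^*\).

**Proof:** Let \(S\) be the support, \(\zeta\) the sign vector and \(G=A_S^TA_S\). By Lemma 6, with probability tending to one, \(G\) is invertible and \(\|G^{-1}\|=O(1)\).

If \(x^*\) is a minimizer, there is \(y\) with \(A_S^Ty=\zeta\) and \(\|A^Ty\|_\infty\le1\). Then

\[
\zeta^TG^{-1}\zeta\le\|y\|^2=\|A^Ty\|^2\le n.
\]

The number \(1/(G^{-1})_{ii}\) is the squared distance of column \(i\) from the span of the other columns in \(S\). Lemma 6(1) with \(D'=2\), exchangeability and a union bound give

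\[
\frac1n\operatorname{tr}G^{-1}\to\frac{\varrho(1-\varrho)}{\alpha-\varrho}>1
\]

in probability. Given \(S\), the variable \(\zeta^TG^{-1}\zeta\) has mean \(\operatorname{tr}G^{-1}\) and variance at most \(2k\|G^{-1}\|^2\). It therefore exceeds \(n\) with probability tending to one. ∎

### C. ARBITRARY SIGNALS

When the measurements can be designed, the matrix can supply the dynamic range. Put \(m_2=\lceil48\log n\rceil\) and \(m_1=m-m_2\). Choose independently:

- a matrix \(A\) of \(m_1\) uniformly chosen distinct rows of the orthonormal DCT matrix;
- a uniformly random permutation matrix \(\Pi\);
- a diagonal matrix \(\Sigma\) with independent entries \(\pm R^{-U_j}\), with uniform signs and \(U_j\) uniform on \([0,1]\);
- an \(m_2\times n\) matrix \(G\) with independent \(N(0,1/n)\) entries.

The measurements are

\[
b=A\Pi\Sigma x^*+e,\qquad b'=Gx^*+e',
\]

with independent \(N(0,\sigma_0^2)\) noise entries. The full measurement matrix has norm at most \(3\) with high probability.

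The decoder runs Step 1 of Algorithm 1 on \((A,b)\) and forms the candidates \(\tilde x^t=\Sigma^{-1}\Pi^Tx^t\), \(0\le t\le T\). It returns a candidate \(\tilde x\) minimizing \(\|b'-G\tilde x^t\|\). This last step is cross validation, as in [27].

Let \(x^*_{[k]}\) denote a best \(k\)-term approximation of \(x^*\).

**Theorem 5:** For \(\varepsilon\in(0,1)\) there are \(\theta,R,C,n_0\) with the following property. Let \(n\ge n_0\), \(k+\varepsilon n\le m\le n\) and \(1\le T\le n\). For every fixed \(x^*\in\mathbb R^n\) with \(\|x^*\|_\infty\le\lambda_0\), and every \(\sigma_0\ge0\), with probability at least \(1-3/n\),

\[
\|\tilde x-x^*\|\le C\Big(\|x^*-x^*_{[k]}\|+\sigma_0\sqrt n+\rho^T\lambda_0\sqrt n\Big).
\]

The decoder uses \(O(Tn\log n)\) arithmetic operations. It needs neither \(\sigma_0\) nor any information on \(x^*\) other than \(\lambda_0\).

**Proof:** Take the constants of Theorem 3 for \(\varepsilon/3\), and let \(R=2^{1/\beta}\). Put

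\[
k_1=k+\lceil\varepsilon n/3\rceil,\qquad\sigma=\max\Big\{\sigma_0,\ \frac{\|x^*-x^*_{[k]}\|}{\sqrt{\varepsilon n/3}}\Big\}.
\]

For large \(n\), we have \(k_1\le m_1-\varepsilon n/3\). All entries of \(x^*\) outside its \(k_1\) largest are at most \(\sigma\) in magnitude.

The permutation sends the positions of these \(k_1\) entries to a uniformly random set \(S\). Given \(A\) and \(\Pi\), the vector \(\Pi\Sigma x^*\) satisfies Assumption 2. Indeed, multiplying any fixed number by \(R^{-U_j}\) gives each dyadic range probability at most \(1/\log_2R=\beta\).

Let \(t\le T\) be the largest index with \(\lambda_t\ge C_0\sigma\), and let \(t=0\) if there is none. Then \(\lambda_t\le\max\{\lambda_T,C_0\sigma/\rho\}\). When \(A\) satisfies (12), Theorem 3 gives

\[
\|\tilde x^t-x^*\|\le4\theta R\lambda_t\sqrt n
\]

except with probability \(2/n\). For \(t=0\) this bound is immediate.

Given the candidates, each residual \(b'-G\tilde x^s\) has independent centered Gaussian entries of variance \(\|\tilde x^s-x^*\|^2/n+\sigma_0^2\). Except with probability \(2(n+1)e^{-m_2/16}\), all the squared residual norms are within a factor of two of their means. In that case,

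\[
\|\tilde x-x^*\|^2\le4\big(\|\tilde x^t-x^*\|^2+n\sigma_0^2\big).
\]

Combining the two bounds proves the estimate. Each iteration needs two fast cosine transforms and one multiplication by \(G\). ∎

With fewer than \(k\) linear measurements, a \(k\)-sparse vector cannot in general be recovered even when its support is known. The number of measurements in Theorems 3 and 5 is therefore optimal up to the term \(\varepsilon n\).

## VI. CONCLUSION

For independent symmetric signal entries spread over sufficiently many scales, smoothed MCP continuation needs little more from a bounded matrix than the oracle estimator does. On incoherent tight frames it reaches sparsity \(m-\varepsilon n\) with a dynamic range independent of \(n\). Random column weights extend this rate to every fixed signal.

Three questions remain open here: whether the same holds for the unsmoothed MCP threshold, how small the dynamic range can be as a function of \(\varepsilon\), and what the corresponding statement is for \(k=o(n)\).
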